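# The cost of estimating on the border of a truncated parameter space

Claude

*Autonomous unpublished manuscript*

**Summary.** Under squared error loss, rules that come too close to the border of a truncated parameter space are known to be inadmissible. We determine the order of the resulting loss. Consider $n$ independent observations from a smooth identifiable family with a compact convex parameter space in $\mathbb R^k$; no symmetry or exponential form is assumed. Suppose a rule is $\sqrt n$-consistent at a border point, and that with non-vanishing probabilities it lies within $o(n^{-1/2})$ of the border and at distance of order $n^{-1/2}$ from it. Then an admissible rule dominates it for every $n$ and gains at least a multiple of $1/n$ near that point for large $n$. For the maximum likelihood estimator this is a fixed fraction of the risk. The proof identifies all limits of $\sqrt n$-consistent admissible rules.

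## List of symbols

| Symbol | Meaning |
|---|---|
| $R,\ r$ | risk, Bayes risk |
| $d_\tau$ | Bayes rule for the prior $\tau$ |
| $q(\theta,d)$ | squared distance from $d$ to the Bayes rules |
| $d^*$ | admissible rule dominating $d$ |
| $\Theta_n,\ \Theta_\infty$ | magnified parameter space, tangent cone |
| $Z_n,\ I$ | normalized score, Fisher information |
| $\gamma_\lambda$ | limit of Bayes rules |
| $\rho$ | distance to the border of $\Theta$ |

## 1. Introduction

When a parameter is known to lie in a closed convex set, the usual estimators often take values on the border of that set. The memorandum [1] studies this for a binomial parameter restricted to $[1-P,P]$, a problem arising in randomized response. Its main result, Theorem 5.10, applies to problems with squared error loss that are symmetric under a group of two elements. It shows that a symmetric rule is inadmissible if it exceeds a certain bound, which generally lies inside the border. Truncating the rule at that bound improves it, but the new rule need not be admissible.

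Moors [2] extended the theorem to vector parameters and finite groups. Further extensions are due to Kumar and Sharma [3], Moors and van Houwelingen [4], and Kanika and Kumar [5]. Charras and van Eeden [6] proved inadmissibility of border rules without invariance. For exponential families, inadmissibility also follows from the theorems of Sacks [7] and Brown [8] that admissible rules are generalized Bayes. Bayes rules dominating the maximum likelihood estimator (MLE) are known for small parameter spaces; see Marchand and Perron [9] and Perron [10]. Van Eeden [11] gives a survey.

These inadmissibility theorems do not say how much can be gained. In the binomial problem, the dominating rules of [1] and [6] gain only an exponentially small amount at the border (Lemma 5.3), whereas the risk has order $1/n$. A gain of order $1/n$ near the border is known in special models: for a positive normal mean it follows by rescaling the rules of Shao and Strawderman [12]. Local asymptotic theory (Hájek [13]) covers general models, but it compares limiting risks and does not give domination at any sample size.

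The following will be proved.

1. In any dominated family, a rule with finite risk is dominated by an admissible rule whose gain at each $\theta$ is at least the squared distance from the given rule to the Bayes rules (Theorem 3.2). Theorem 5.10 of [1] is a corollary.

2. In regular problems (Definition 2.1), the limits of $\sqrt n$-consistent admissible rules are exactly the generalized Bayes rules of the limiting normal problem. A $\sqrt n$-consistent sequence with no such limit can be improved by order $1/n$, without increasing the risk anywhere (Theorems 4.6 and 5.1). This applies to rules that lie within $o(n^{-1/2})$ of the border with non-vanishing probability, provided they also keep a distance of order $n^{-1/2}$ with non-vanishing probability. This is the main result. Both the width $o(n^{-1/2})$ and the order $1/n$ are best possible.

3. Consequently, in every regular problem, one admissible rule dominates the MLE and removes a fixed fraction of its risk at each border point for large $n$ (Corollary 5.2).

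Results 2 and 3 concern estimation of the whole parameter on a compact space. The admissible rules come from an existence proof. For the binomial problem with large $n$, Section 6 attains the order $1/n$ by a formula, but that rule is not claimed to be admissible. The numerical constants are small and have not been optimized.

Section 2 contains preliminaries, and Section 3 the result for a fixed sample size. The main work is in Section 4, which studies Bayes rules for arbitrary sequences of priors. Section 5 combines the two.

## 2. Statistical decision theory

### 2.1. General

Let $X$ have distribution $P_\theta$, $\theta\in\Theta$, with density $f_\theta$ with respect to a $\sigma$-finite measure. The quantity $h(\theta)\in\mathbb R^k$ is estimated with loss $|h(\theta)-a|^2$. The action space $A$ is closed, convex and contains $h(\Theta)$. By Jensen's inequality only nonrandomized rules need be considered. As in [1], $\delta$ *dominates* $d$ if $R(\theta,\delta)\le R(\theta,d)$ for all $\theta$.

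To include the setting of [1], we allow the problem to be invariant under a finite group $G$, **which may be trivial**. Thus $G$ acts on the sample space, on $\Theta$ by maps $\bar g$, and on $\mathbb R^k$ by isometries $\tilde g$ preserving $A$. If $X\sim P_\theta$, then $gX\sim P_{\bar g\theta}$; also $h(\bar g\theta)=\tilde g h(\theta)$. The rule $\delta^g(x)=\tilde g^{-1}\delta(gx)$ satisfies $R(\theta,\delta^g)=R(\bar g\theta,\delta)$. We call $\delta$ invariant if $\delta^g=\delta$ almost surely for all $g$.

Fix an invariant rule $d$ with finite risk. Let $T$ be the class of invariant priors $\tau$ with countable support and $r(\tau,d)<\infty$. For $\tau\in T$, let $d_\tau$ be the posterior mean of $h(\theta)$, put equal to $d$ where it is undefined. Every rule $\delta$ satisfies

$$r(\tau,\delta)=r(\tau,d_\tau)+\sum_\theta\tau(\theta)\,E_\theta|\delta-d_\tau|^2.\tag{2.1}$$

Taking $\delta=d_\tau^g$ shows that $d_\tau^g=d_\tau$ almost surely under each $\theta$ with $\tau(\theta)>0$.

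### 2.2. Regular truncated problems

**Definition 2.1.** Let $X=(Y_1,\dots,Y_n)$ be a random sample from a density $p_\theta>0$, and write $\ell_\theta=\ln p_\theta$. The problem is *regular* if:

(i) $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior, $h(\theta)=\theta$, $A=\Theta$, and different parameters give different distributions;

(ii) $\ell_\theta$ is differentiable in $\theta$, with $|\nabla\ell_\theta|\le M$ and $|\nabla\ell_\theta-\nabla\ell_{\theta'}|\le M|\theta-\theta'|$, where $M=M(y)$ satisfies $E_\theta M^2<\infty$ for all $\theta$;

(iii) under each $\theta_0\in\Theta$, the score $\nabla\ell_{\theta_0}$ has mean zero and nonsingular covariance matrix $I=I(\theta_0)$, and
$$E_{\theta_0}(\ell_\theta-\ell_{\theta_0})=-\tfrac12(\theta-\theta_0)\cdot I(\theta-\theta_0)+o(|\theta-\theta_0|^2).$$

Examples are the truncated binomial problem with $1/2<P<1$, minimal exponential families with $\Theta$ interior to the natural or mean parameter space, and the Cauchy and logistic location families on a compact interval.

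Fix $\theta_0\in\Theta$. The symbols $\Pr$, $E$, $O_p$ and $o_p$ refer to $\theta_0$, and $c,C$ denote positive constants independent of $n$. The index $n$ may run through any infinite set of integers. Put

$$t=\sqrt n(\theta-\theta_0),\qquad \Theta_n=\sqrt n(\Theta-\theta_0),\qquad Z_n=n^{-1/2}\sum_i\nabla\ell_{\theta_0}(Y_i).$$

Then $Z_n$ converges in distribution to $Z\sim N(0,I)$.

The convex sets $\Theta_n$ increase, and the closure of their union is the tangent cone $\Theta_\infty$. Every compact subset of the interior of $\Theta_\infty$ eventually lies in $\Theta_n$. Hence the distance to $\Theta_n$ converges to the distance to $\Theta_\infty$, uniformly on bounded sets. If $\theta_0$ is a border point, the same holds for the distances to the complements.

We use the following maximal inequality (van der Vaart and Wellner [14], Theorems 2.7.11, 2.14.2 and 2.14.5).

**Lemma 2.2.** Let $V_1,\dots,V_n$ be independent and identically distributed, and let $U\subset\mathbb R^k$ be bounded. Let $g_u$, $u\in U$, be measurable functions with $|g_u|\le F$ and $|g_u-g_{u'}|\le F|u-u'|$. Then
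$$E\sup_u\Big|\sum_i\big(g_u(V_i)-Eg_u(V_i)\big)\Big|^2\le Cn\,EF^2(V_1),$$
where $C$ depends only on $k$ and a bound for the diameter of $U$.

**Lemma 2.3.** In a regular problem, write the log likelihood ratio of $\theta$ to $\theta_0$ as
$$S_n(t)=t\cdot Z_n+b_n(t)+\xi_n(t),\qquad b_n(t)=ES_n(t),\quad t\in\Theta_n.$$
Then:

(i) $b_n(t)+\frac12t\cdot It\to0$ uniformly on bounded sets, and $b_n(t)\le-c|t|^2$ on $\Theta_n$;

(ii) $|S_n(t)-b_n(t)|\le W_n|t|$ on $\Theta_n$, with $EW_n^2\le C$;

(iii) $\sup_{|t|\le n^{1/8}}|\xi_n(t)|=O_p(n^{-1/4})$.

*Proof.* The function $E(\ell_\theta-\ell_{\theta_0})$ is continuous, and negative for $\theta\ne\theta_0$. Together with Definition 2.1(iii) and compactness, this gives (i).

For (ii), apply Lemma 2.2 to the components of $\nabla\ell_\theta$ and integrate along the segment from $\theta_0$ to $\theta$. For (iii), do the same with $\nabla\ell_{\theta_0+n^{-3/8}u}-\nabla\ell_{\theta_0}$, $|u|\le1$, and $F=n^{-3/8}M$. This gives $|\xi_n(t)|\le|t|\,O_p(n^{-3/8})$ uniformly for $|t|\le n^{1/8}$. ∎

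The next lemma is classical and goes back to Chernoff [15].

**Lemma 2.4.** In a regular problem the MLE $\hat\theta_n$ satisfies $R(\theta_0,\hat\theta_n)\le C/n$ and
$$\sqrt n(\hat\theta_n-\theta_0)=\Pi(Z_n)+o_p(1),$$
where $\Pi(z)$ maximizes $t\cdot z-\frac12t\cdot It$ over $\Theta_\infty$.

*Proof.* Let $\hat t$ maximize $S_n$. Since $S_n(\hat t)\ge0$, Lemma 2.3 gives $|\hat t|\le W_n/c$, which proves the risk bound.

Put $Q(t)=t\cdot Z_n-\frac12t\cdot It$. Some point of $\Theta_n$ lies within $o_p(1)$ of $\Pi(Z_n)$, so Lemma 2.3 gives $Q(\hat t)\ge Q(\Pi(Z_n))-o_p(1)$. Finally, $Q(\Pi(Z_n))-Q(t)\ge c|t-\Pi(Z_n)|^2$ on the convex set $\Theta_\infty$. ∎

## 3. Admissible dominating rules

This section uses only the assumptions of Section 2.1. The method is the separation argument of classical decision theory; compare Le Cam [16] and Stein [17].

**Definition 3.1.** The squared distance at $\theta$ from $d$ to the Bayes rules is
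$$q(\theta,d)=\inf\{E_\theta|d-d_\tau|^2:\ \tau\in T,\ \tau(\theta)>0\}.$$

**Theorem 3.2.** For every invariant rule $d$ with finite risk there is an invariant rule $d^*$, admissible among all rules, such that
$$R(\theta,d)-R(\theta,d^*)\ge q(\theta,d)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* The function $\beta(\theta)=R(\theta,d)-q(\theta,d)$ is constant on orbits. Write $\beta(\tau)=\sum\tau(\theta)\beta(\theta)$. By (2.1),
$$0\le r(\tau,d_\tau)\le\beta(\tau)<\infty\qquad(\tau\in T).\tag{3.1}$$

Let $\tau_\theta$ be the uniform prior on the orbit of $\theta$. A dominated family contains a countable subfamily with the same null sets (Halmos and Savage [18]). Mixing the corresponding $\tau_\theta$ with sufficiently fast decreasing positive weights gives $\sigma\in T$ whose marginal distribution $P_\sigma$ dominates every $P_\theta$.

Take a finite set $F\subset\Theta$ and $\varepsilon>0$. List $\sigma$ and the $\tau_\theta$, $\theta\in F$, as $\tau_1,\dots,\tau_J$. The set
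$$W=\{w\in\mathbb R^J:\ \text{some rule }\delta\text{ has }r(\tau_j,\delta)-\beta(\tau_j)\le w_j\text{ for all }j\}$$
is nonempty, convex and bounded from below.

Suppose $W$ misses $\{w:\max_jw_j<\varepsilon\}$. By separation, some probability vector $p$ satisfies $p\cdot w\ge\varepsilon$ on $W$. Since $W$ is bounded from below, mixing $p$ slightly with the uniform vector gives a strictly positive $p'$ with $p'\cdot w\ge\varepsilon/2$ on $W$. For $\tau=\sum p'_j\tau_j$, all $r(\tau_j,d_\tau)$ are finite, so $r(\tau,d_\tau)-\beta(\tau)\ge\varepsilon/2$. This contradicts (3.1).

Thus some $\delta$ has $r(\tau_j,\delta)\le\beta(\tau_j)+\varepsilon$ for all $j$. By convexity, the average of the rules $\delta^g$ belongs to
$$\mathcal C(F,\varepsilon)=\{\delta:\ r(\sigma,\delta)\le\beta(\sigma)+\varepsilon,\ \ R(\theta,\delta)\le\beta(\theta)+\varepsilon\text{ for }\theta\in F\}.$$
After subtraction of $d$, this is a bounded convex subset of $L^2(P_\sigma)$. It is closed by Fatou's lemma, hence weakly compact. These sets have the finite intersection property. Their intersection $\mathcal C=\{\delta:R(\cdot,\delta)\le\beta\}$ is therefore nonempty.

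By (2.1), $r(\sigma,\cdot)$ has a unique minimizer $d^*$ on $\mathcal C$, namely the point nearest to $d_\sigma$. Any rule dominating $d^*$ is also a minimizer in $\mathcal C$, and so is each $(d^*)^g$. All of these equal $d^*$ almost surely. ∎

**Corollary 3.3.** Let $k=1$, $G=\{e,g\}$ and $\tilde ga=-a$. Let $B(x)$ be the essential supremum over $\theta$ of
$$B(\theta,x)=\frac{f_\theta(x)-f_{\bar g\theta}(x)}{f_\theta(x)+f_{\bar g\theta}(x)}\,h(\theta),$$
read as $-\infty$ if the denominator vanishes. Then
$$R(\theta,d)-R(\theta,d^*)\ge E_\theta\big[(d-B)^+\big]^2\qquad\text{for all }\theta.$$

*Proof.* For invariant $\tau$, $d_\tau(x)$ is the average of the numbers $B(\theta,x)$ with weights proportional to $\tau(\theta)[f_\theta(x)+f_{\bar g\theta}(x)]$. Hence $d_\tau\le B$ almost surely under each $\theta$ with $\tau(\theta)>0$. ∎

The hypothesis of Theorem 5.10 in [1] makes the right-hand side positive for some $\theta$. So that theorem follows, with an admissible dominating rule. It uses only the range of the Bayes rules at each separate sample point. The next section determines their shape as functions of the sample, which can give a much larger bound for $q$.

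## 4. Bayes rules in large samples

Throughout this section the problem is regular. Let $\tau_n$ be **arbitrary** priors on $\Theta$. Let $\nu=\nu_{n,X}$ be the posterior distribution of $t$, and put
$$D_n=\int t\,d\nu=\sqrt n\,(d_{\tau_n}-\theta_0).$$

The usual theorems on posterior concentration do not apply, because $\tau_n$ may give exponentially more weight to distant points than to those near $\theta_0$. Distant parts of the posterior might also cancel in the mean. We shall show that $D_n=O_p(1)$ nevertheless forces concentration. The idea is to replace about $\sqrt n$ observations. This cannot destroy boundedness in probability, but it tilts the posterior almost exponentially.

**Lemma 4.1.** For some $m$ there is a bounded function $\psi$ with values in $\mathbb R^m$ and $E\psi(Y_1)=0$, such that
$$s(t)=\sqrt n\,E\big[\psi\,(\ell_\theta-\ell_{\theta_0})\big]$$
satisfies, on $\Theta_n$,
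$$c|t-t'|\le|s(t)-s(t')|\le C|t-t'|,\qquad |s(t)-\Gamma t|\le C|t|^2/\sqrt n.$$
Here $\Gamma$ is a fixed matrix.

*Proof.* The triples $(\theta,\theta',e)$ with $|e|=1$ and $\theta-\theta'=|\theta-\theta'|e$ form a compact set. The function
$$g=\int_0^1e\cdot\nabla\ell_{\theta'+v(\theta-\theta')}\,dv$$
depends continuously on the triple, as an element of $L^2$ under $\theta_0$. It is never almost surely constant. For $\theta\neq\theta'$ this follows from identifiability, and for $\theta=\theta'$ from nonsingularity of $I(\theta)$.

The centered indicator of $\{g>Eg\}$ therefore has positive covariance with $g$. By compactness, finitely many such indicators $\psi_1,\dots,\psi_m$ satisfy $\max_jE\psi_jg\ge c$ for all triples. This gives the lower bound. The other bounds follow from Definition 2.1(ii), with $\Gamma=E[\psi\,\nabla\ell_{\theta_0}^{\top}]$. ∎

Define the random convex function $K$ and the tilted posteriors $\nu_z$ by
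$$K(z)=\ln\int e^{z\cdot s}\,d\nu,\qquad d\nu_z=e^{z\cdot s-K(z)}\,d\nu\qquad(z\in\mathbb R^m).$$
Then $K(0)=0$ and $\nabla K(z)=\int s\,d\nu_z$.

**Lemma 4.2.** Assume $D_n=O_p(1)$. Let $z$ be a random vector in a fixed bounded set, independent of $X$. On an enlarged probability space there are probability measures $\tilde\nu$ with $d\tilde\nu\propto e^{\omega}\,d\nu_z$ such that
$$|\omega(t)|\le\varepsilon_n|t|\ \text{ on }\Theta_n,\qquad\varepsilon_n=O_p(n^{-1/4}),\qquad\tilde D:=\int t\,d\tilde\nu=O_p(1).$$

*Proof.* Condition on $z$; all bounds will be uniform in $z$. Take $n$ large. Independently for each $i$, replace $Y_i$ with probability $(z\cdot\psi(Y_i))^-/\sqrt n$ by a draw from the density proportional to $(z\cdot\psi)^+p_{\theta_0}$. The resulting $\tilde Y_i$ form a random sample from $(1+z\cdot\psi/\sqrt n)\,p_{\theta_0}$. Let $\tilde\nu$ be the posterior computed from this sample.

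The likelihood ratio of the new sampling distribution to the old one has second moment $(1+E(z\cdot\psi)^2/n)^n\le C$. By the Cauchy–Schwarz inequality,
$$\Pr(|\tilde D|>v)\le C\Pr(|D_n|>v)^{1/2}.$$
Thus $\tilde D=O_p(1)$.

The replacement changes the log likelihood ratio by
$$\sum_i\big[(\ell_\theta-\ell_{\theta_0})(\tilde Y_i)-(\ell_\theta-\ell_{\theta_0})(Y_i)\big].$$
This sum has expectation $z\cdot s(t)$; let $\omega(t)$ be its centered part. Apply Lemma 2.2 to the components of $\nabla\ell_\theta(\tilde Y_i)-\nabla\ell_\theta(Y_i)$, with
$$F=\big(M(Y_i)+M(\tilde Y_i)\big)\,1\{Y_i\text{ is replaced}\},\qquad EF^2\le\frac{2E\big[M^2|z\cdot\psi|\big]}{\sqrt n}.$$
The centered sum of these gradients is $O_p(n^{1/4})$, uniformly in $\theta$. Integrating from $\theta_0$ to $\theta$ gives the bound on $\omega$. ∎

Write $L(v)=\sup_{|z|\le v}|\nabla K(z)|$, and let $e_1,\dots,e_m$ be the coordinate vectors.

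**Lemma 4.3.** Let $v'=\sqrt m\,(v+2)$. Choose one point $y$ in each of the $2m$ unit balls with centers $\pm v'e_j$. Then
$$L(v)\le(v'+v+1)\max_y|\nabla K(y)|.$$

*Proof.* Let $|z|\le v$. For a suitable $j$ and sign, $\pm e_j\cdot\nabla K(z)\ge|\nabla K(z)|/\sqrt m$. For the corresponding $y$,
$$|\nabla K(z)|\le\nabla K(z)\cdot(y-z)\le\nabla K(y)\cdot(y-z).$$
The second inequality holds because $K$ is convex. ∎

**Theorem 4.4.** If $D_n=O_p(1)$, then $\int e^{v|t|}\,d\nu=O_p(1)$ for every $v>0$.

*Proof.* Consider the statement
$$(*_a)\qquad L(v)=O_p(n^a)\quad\text{for every }v>0.$$
Since $|s|\le C\sqrt n$, $(*_{1/2})$ holds. With $\kappa=\sqrt m/c$, Lemma 4.1 gives
$$e^{v|t|}\le\sum_j\big(e^{\kappa vs_j}+e^{-\kappa vs_j}\big).\tag{4.1}$$
It therefore suffices to prove $(*_0)$.

*Step 1: for $a\ge1/5$, $(*_a)$ implies $(*_{a-1/10})$.*

Let $z$ be uniform on one of the balls of Lemma 4.3, independent of $X$, and put $\bar s=\nabla K(z)$. By that lemma it is enough to show $\bar s=O_p(n^{a-1/10})$. Put $\zeta=n^{-1/10}$ and
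$$\Omega=\sum_j\big[K(z+\zeta e_j)+K(z-\zeta e_j)-2K(z)\big]=\sum_j\int_{-\zeta}^{\zeta}(\zeta-|u|)\,\partial_j^2K(z+ue_j)\,du.$$
Integrating the $j$th term first over $z_j$ gives $E(\Omega\mid X)\le C\zeta^2L(v'+2)$. As $\Omega\ge0$, it follows that $\Omega=O_p(\zeta^2n^a)$.

The $2m$ numbers $K(z\pm\zeta e_j)-K(z)\mp\zeta\bar s_j$ are nonnegative and sum to $\Omega$. With $V=|s-\bar s|$ and $\mu=\zeta/\sqrt m$, this yields
$$\int e^{\mu V}\,d\nu_z\le2m\,e^\Omega.\tag{4.2}$$

Take $\tilde\nu$ from Lemma 4.2. Then $|\omega|\le\varepsilon(|\bar s|+V)$ with $\varepsilon=\varepsilon_n/c$. With probability tending to one, $\varepsilon\le\mu/2$. On that event, (4.2) and Jensen's inequality give
$$\int e^{\omega+\mu V/2}\,d\nu_z\le e^{\varepsilon|\bar s|}\,2m\,e^\Omega,\qquad\int e^\omega\,d\nu_z\ge e^{-\varepsilon|\bar s|}\,(2m\,e^\Omega)^{-1/2}.$$
Divide, and apply Jensen's inequality once more:
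$$\int V\,d\tilde\nu\le\frac C\zeta\big(\varepsilon|\bar s|+\Omega+1\big)=O_p\big(n^{a-3/20}+n^{a-1/10}+n^{1/10}\big)=O_p(n^{a-1/10}).$$

By Lemma 4.1,
$$\int|t-\tilde D|\,d\tilde\nu\le\iint|t-t'|\,d\tilde\nu\,d\tilde\nu\le\frac2c\int V\,d\tilde\nu.$$
Since $|\bar s|\le V+C|t|$, integration with respect to $\tilde\nu$ now gives
$$|\bar s|\le C|\tilde D|+C\int V\,d\tilde\nu=O_p(n^{a-1/10}).$$
This proves Step 1. Four applications, starting from $a=1/2$, give $(*_{1/10})$.

*Step 2: $(*_{1/10})$ implies $(*_0)$.*

Fix $z$. By (4.1), $\ln\int e^{|t|}\,d\nu_z=O_p(n^{1/10})$. Hence
$$\int_{|t|>n^{1/9}}e^{|t|/2}\,d\nu_z=o_p(1/n).$$
Take $\tilde\nu$ from Lemma 4.2. On $|t|\le n^{1/9}$ we have $\omega=O_p(n^{-5/36})$ uniformly. Splitting the integrals at $|t|=n^{1/9}$ gives
$$\int|e^\omega-1|\,d\nu_z=O_p(n^{-5/36}),\qquad\int|t|\,|e^\omega-1|\,d\nu_z=O_p(n^{-1/36}),\qquad\int|t|^2\,d\nu_z=O_p(n^{2/9}).$$
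Therefore $\tilde D=\int t\,d\nu_z+o_p(1)$. The last bound of Lemma 4.1 gives
$$\nabla K(z)=\Gamma\tilde D+o_p(1)=O_p(1).$$
Lemma 4.3 completes the proof. ∎

**Definition 4.5.** Let $\Lambda$ be the class of probability measures $\lambda$ on $\Theta_\infty$ with $\int e^{v|t|}\,d\lambda<\infty$ for all $v$. For $\lambda\in\Lambda$ put
$$\gamma_\lambda(z)=\frac{\int t\,e^{t\cdot z}\,d\lambda}{\int e^{t\cdot z}\,d\lambda},\qquad z\in\mathbb R^k.$$

For one observation from $N(It,I)$, this is the generalized Bayes rule for the prior $e^{t\cdot It/2}\,d\lambda$.

**Theorem 4.6.** (i) If $D_n=O_p(1)$, there is $\lambda\in\Lambda$ such that $D_n=\gamma_\lambda(Z_n)+o_p(1)$ along a subsequence.

(ii) For every $\lambda\in\Lambda$ there are admissible rules $\delta_n$ with $\sqrt n(\delta_n-\theta_0)=\gamma_\lambda(Z_n)+o_p(1)$.

*Proof.* (i) By Theorem 4.4 there are constants $C_j$ with
$$\Pr\Big(\int e^{j|t|}\,d\nu>C_j\Big)\le2^{-j-2}\qquad(j=1,2,\dots)$$
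for all $n$. Using Lemma 2.3(iii), we can thus choose for large $n$ a sample point $x_n$ at which

- $\int e^{j|t|}\,d\nu_{n,x_n}\le C_j$ for all $j$;
- $|Z_n(x_n)|\le C$;
- $|\xi_n(t;x_n)|\le n^{-1/8}$ for $|t|\le n^{1/8}$.

The nonrandom measures $d\lambda_n=e^{-t\cdot Z_n(x_n)}\,d\nu_{n,x_n}$ have bounded exponential moments of every order. By Jensen's inequality their masses are bounded away from zero. Along a subsequence they converge weakly to a nonzero measure $\lambda$ on $\Theta_\infty$ with finite exponential moments. By uniform integrability,
$$\int_{|t|\le n^{1/8}}(1,t)\,e^{t\cdot z}\,d\lambda_n\longrightarrow\int(1,t)\,e^{t\cdot z}\,d\lambda,\tag{4.3}$$
uniformly for bounded $z$.

Bayes' formula gives
$$d\nu_{n,X}\propto\exp\{t\cdot Z_n+\xi_n(t;X)-\xi_n(t;x_n)\}\,d\lambda_n.$$
By Theorem 4.4, the region $|t|>n^{1/8}$ contributes $o_p(1)$ to the mass and to the mean of $\nu_{n,X}$. On its complement both remainders are uniformly $o_p(1)$. Hence (4.3) gives $D_n=\gamma_\lambda(Z_n)+o_p(1)$. Normalizing $\lambda$ does not change $\gamma_\lambda$.

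(ii) First let $\lambda$ have finite support in $\bigcup_n\Theta_n$. For large $n$, give $\theta_0+t/\sqrt n$ prior weight proportional to $\lambda(t)e^{-b_n(t)}$. By Lemma 2.3(iii), the Bayes rule has the required expansion. It is admissible by (2.1), since all densities are positive.

By truncation and discretization, every $\gamma_\lambda$ is a limit of such functions, uniformly on bounded sets. A diagonal choice finishes the proof. ∎

## 5. Rules dominating the MLE

Let $\rho(a)$ denote the distance from $a\in\Theta$ to the border of $\Theta$.

**Theorem 5.1.** In a regular problem let $d_n$ be any rules, and let $d_n^*$ be the rules of Theorem 3.2. Thus $d_n^*$ is admissible and dominates $d_n$ for every $n$. Let $\theta_0\in\Theta$ be a point at which $\sqrt n(d_n-\theta_0)=O_p(1)$.

(i) At least one of the following holds. Either
$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta,\ |\theta-\theta_0|\le v/\sqrt n}\ n\big[R(\theta,d_n)-R(\theta,d_n^*)\big]>0\qquad\text{for every }v>0,\tag{5.1}$$
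or, for some $\lambda\in\Lambda$ and along a subsequence,
$$\sqrt n(d_n-\theta_0)=\gamma_\lambda(Z_n)+o_p(1).\tag{5.2}$$

(ii) Suppose $\theta_0$ is a border point, and there are $p>0$ and $\eta_n\to0$ such that for large $n$
$$\Pr\{\sqrt n\,\rho(d_n)\le\eta_n\}\ge p,\qquad\Pr\{\sqrt n\,\rho(d_n)\ge p\}\ge p.\tag{5.3}$$
Then (5.1) holds.

*Proof.* (i) Suppose (5.1) fails. By Theorem 3.2, along a subsequence there are points $\theta_n=\theta_0+O(n^{-1/2})$ and priors $\tau_n$ with
$$nE_{\theta_n}|d_n-d_{\tau_n}|^2\to0.$$
By Lemma 2.3, the log likelihood ratio of $\theta_n$ to $\theta_0$ is $O_p(1)$. So events whose probability tends to zero under $\theta_n$ also have this property under $\theta_0$. Hence $\sqrt n(d_n-d_{\tau_n})=o_p(1)$, and $D_n=O_p(1)$. Theorem 4.6(i) gives (5.2).

(ii) We show that (5.2) is impossible. Let $\rho_\infty$ be the distance to the complement of $\Theta_\infty$. By Section 2.2, (5.2) implies that $\sqrt n\,\rho(d_n)$ converges in distribution to $\rho_\infty(\gamma_\lambda(Z))$ along the subsequence. By (5.3), $\gamma_\lambda$ then takes a value on the border of $\Theta_\infty$, and also a value in its interior.

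Take a supporting hyperplane of $\Theta_\infty$ at the border value. That value is the mean of a probability measure on $\Theta_\infty$ equivalent to $\lambda$. So $\lambda$ is concentrated on the hyperplane, and all values of $\gamma_\lambda$ lie in it. None is interior, a contradiction. ∎

Neither part of (5.3) can be relaxed in the obvious way. The constant rule $\theta_0$ is admissible, so the second condition is needed. Nor can $\eta_n$ be replaced by a fixed $\eta>0$. Indeed, let $k=1$, let $\theta_0$ be the left endpoint, and let $\lambda$ be uniform on $\{0,1\}$. Theorem 4.6(ii) gives admissible rules with limit $e^Z/(1+e^Z)$, which takes all values in $(0,1)$.

For admissible $d_n$ the gain in (5.1) is zero. Theorems 5.1(i) and 4.6(ii) therefore show that the limits of $\sqrt n$-consistent admissible rules are exactly the functions $\gamma_\lambda$. This is an asymptotic form of the theorems in [7] and [8], without the assumption of an exponential family.

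**Corollary 5.2.** In every regular problem there are admissible rules $\hat\theta_n^*$, dominating the MLE for every $n$, such that at every border point $\theta_0$
$$\liminf_{n\to\infty}\frac{R(\theta_0,\hat\theta_n)-R(\theta_0,\hat\theta_n^*)}{R(\theta_0,\hat\theta_n)}>0.$$
If $k=1$, then at both endpoints
$$\liminf_{n\to\infty}\ nI(\theta_0)\big[R(\theta_0,\hat\theta_n)-R(\theta_0,\hat\theta_n^*)\big]\ge\frac1{1200}.$$

*Proof.* By Lemma 2.4, $\sqrt n\,\rho(\hat\theta_n)=\rho_\infty(\Pi(Z_n))+o_p(1)$. If $I^{-1}z$ lies outside $\Theta_\infty$, then $\Pi(z)$ is on the border. If it lies in the interior, then $\Pi(z)=I^{-1}z$. Both sets of $z$ are open and nonempty, so (5.3) holds. Theorem 5.1 and the risk bound of Lemma 2.4 give the first statement.

For $k=1$, rescale and reflect so that $I=1$ and $\Theta_\infty=[0,\infty)$. The sequence $nq(\theta_0,\hat\theta_n)$ is bounded, since $q\le R$. Pass to a subsequence attaining its lower limit, and choose priors attaining $q$ within $o(1/n)$. Then $D_n=O_p(1)$. Theorem 4.6(i) and Fatou's lemma give, for some $\lambda\in\Lambda$,
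$$\liminf nq(\theta_0,\hat\theta_n)\ge\Delta:=E\big(\gamma_\lambda(Z)-Z^+\big)^2.$$

Put $m_j=\int e^{jt}\,d\lambda$. The Cauchy–Schwarz inequality for the positive measure $(e^t-1)\,d\lambda$ gives
$$(m_1-m_0)^2\le(m_0-m_{-1})(m_2-m_1).$$
In terms of $a_j=\int_{j-1}^j\gamma_\lambda(z)\,dz=\ln(m_j/m_{j-1})$, this implies
$$a_1^2\le4\sinh^2(a_1/2)\le(1-e^{-a_0})(e^{a_2}-1)\le a_0(e^{a_2}-1).\tag{5.4}$$

The integrals of $z^+$ over $[-1,0]$, $[0,1]$ and $[1,2]$ are $0$, $\frac12$ and $\frac32$. Those of the reciprocal standard normal density are less than $3$, $3$ and $9$. If $\Delta\le1/1200$, the Cauchy–Schwarz inequality gives $a_0\le0.05$, $a_1\ge0.45$ and $a_2\le1.6$. Then (5.4) gives $0.2025\le0.05\,(e^{1.6}-1)<0.2$, which is false. ∎

Since the risk of the MLE is $O(1/n)$, the order of the gain in (5.1) cannot be improved.

For comparison, consider the truncated binomial problem: $X\sim B(n;\theta)$ with $\theta\in[1-P,P]$ and $1/2<P<1$. As in [1], $d_1$ denotes the MLE, which is $x/n$ trimmed to $[1-P,P]$.

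**Lemma 5.3.** If a rule $\delta$ satisfies $\delta(x)\le d_1(x)$ for all $x>n/2$, then
$$R(P,d_1)-R(P,\delta)\le[4P(1-P)]^{n/2}.$$

*Proof.* For $x>n/2$ we have $\delta(x)\le d_1(x)\le P$, so nothing is gained there. For $x\le n/2$ the loss decreases by at most $1$, and $P^x(1-P)^{n-x}\le[P(1-P)]^{n/2}$. The binomial coefficients sum to at most $2^n$. ∎

The lemma applies to the rule $d_4$ that [1] obtains from Theorem 5.10. It also applies to the rule of [6], which is the MLE for a shorter symmetric interval (see [10]). Under $\theta=P$, the difference $d_4-d_1$ is exponentially small with probability tending to one. So $d_4$ itself satisfies (5.3), and an admissible rule improves it by order $1/n$.

## 6. A tractable rule

In the binomial problem the order $1/n$ can be reached explicitly. Lemma 5.3 shows that some estimates must be moved *towards* the border. The idea of a local correction with alternating signs is due to Shao and Strawderman [12] for the normal mean.

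Let $f_\theta$ be the binomial probability function, and put
$$a=1-P,\qquad x_0=\lceil na\rceil,\qquad N=\big\lceil\sqrt{na(1-a)}\,\big\rceil,\qquad\varepsilon=\frac{a^2}{12000\,N}.$$
Take $n$ so large that $N\le x_0$ and $x_0+2N\le n/2$. Let $w(x)=x_0f_a(x_0)/[naf_a(x)]$ for $x<x_0$, and $w(x)=1$ for $x\ge x_0$. Define
$$u(x)=\begin{cases}10\,w(x)&x_0-N\le x<x_0,\\-3&x_0\le x<x_0+N,\\2&x_0+N\le x<x_0+2N,\\0&\text{elsewhere.}\end{cases}$$
Let $d_6(x)$ be $d_1(x)+\varepsilon[u(x)-u(n-x)]$, trimmed to $[1-P,P]$.

**Theorem 6.1.** Fix $P\in(1/2,1)$. For all sufficiently large $n$, the symmetric rule $d_6$ has strictly smaller risk than $d_1$ at every $\theta\in[1-P,P]$. At both endpoints the gain is at least $c/n$, where $c>0$ depends only on $P$.

*Proof.* Trimming does not increase the risk. The two corrections are mirror images with disjoint supports, so their gains add. It suffices to treat $d_1+\varepsilon u$.

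Put
$$H(x)=(1-\theta)\,w(x)\,d_1(x)f_\theta(x),\qquad y=\Big[\frac{\theta(1-a)}{(1-\theta)a}\Big]^N\ge1.$$
On the support of $u$, direct substitution gives
$$\frac{H(x+1)}{H(x)}=\frac{\theta\,(1-d_1(x))}{(1-\theta)\,d_1(x)},\qquad w(x)f_\theta(x)\,(\theta-d_1(x))=H(x+1)-H(x).$$
The ratio equals $y^{1/N}$ for $x<x_0$, and is at most $y^{1/N}$ for $x\ge x_0$. Hence $H(x)\le H(x_0)y^2$ on the support. Summing over the three blocks gives
$$E_\theta[u\,(\theta-d_1)]=H(x_0)\,Q(y),\qquad Q(y)=13-\frac{10}y-5\alpha_1y+2\alpha_2y^2,$$
where
$$\alpha_j=\prod_{x=x_0}^{x_0+jN-1}\frac{a(n-x)}{(1-a)x}.$$

The logarithm of each factor is $-(x-na)/[na(1-a)]+O(1/n)$. Thus $\alpha_j\to e^{-j^2/2}$. The same expansion gives $w\le e^{1/2}+o(1)$ on the support of $u$. For large $n$ we therefore have $\alpha_1\le0.61$, $\alpha_2\ge0.135$ and $w\le2$. For $y\ge1$,
$$y\Big[Q(y)-\frac{y^2}{20}\Big]\ge(y-1)(0.22y^2-2.83y+10.17)+0.17>0,$$
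because the quadratic factor has negative discriminant.

Since $1-\theta\ge a$ and $d_1\ge a$, we also have $E_\theta u^2\le600N\,H(x_0)y^2/a^2$. The gain is therefore
$$2\varepsilon E_\theta[u\,(\theta-d_1)]-\varepsilon^2E_\theta u^2\ge H(x_0)y^2\Big(\frac\varepsilon{10}-\frac{600N\varepsilon^2}{a^2}\Big)=\frac{\varepsilon H(x_0)y^2}{20}>0.$$
At $\theta=a$, both $\varepsilon$ and $H(x_0)$ have exact order $n^{-1/2}$, the latter by Stirling's formula. ∎
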